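# Tracking Linear Classifiers under a Hard Sparsity Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online classification with the regularized hinge loss when every predictor may have at most $k$ non-zero weights. The SALC algorithm of Zhai, Koriche, Wang and Gao has shifting regret of order $\sqrt{T(1+\mathcal S_T)}$, where $\mathcal S_T$ is the total shift of the comparators, and has no guarantee of sparsity. Later algorithms reach $\tilde O(1+T^{1/3}\mathcal S_T^{2/3})$ with dense predictors. We give a deterministic learner whose predictors are always $k$-sparse and whose regret against $s$-sparse sequences is $O(\ln T+T^{1/3}\mathcal S_T^{2/3}+sT/k)$. It needs neither $\mathcal S_T$ nor $s$, and it stores $O(k\ln^2T)$ weights in any dimension. All three terms are optimal for deterministic learners that fix their predictor before seeing the instance. The linear term disappears if either restriction is lifted. When the predictor may depend on the instance, $s+1$ weights suffice for the optimal dependence on $T$ and $\mathcal S_T$. When the learner may randomize, $2s$ weights suffice up to logarithmic factors.**

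***Index Terms*—concept drift, sparse online learning, cardinality constraint, shifting regret, minimax rates.**

## I. Introduction

A linear classifier for a high-dimensional data stream should use few features and should follow a target that moves. Zhai, Koriche, Wang and Gao [1] studied these two requirements for the $\lambda$-regularized hinge loss on instances of norm at most $R$. With a step-size $\eta$ tuned to $\mathcal S_T$, their Theorem 1 gives gradient descent a shifting regret of order $\sqrt{T(1+\mathcal S_T)}$. Their Theorem 2 extends this to SALC, which deletes small weights subject to a Euclidean error $\epsilon=O(\eta^2)$ per round. Two questions remain.

1) *The rate*: strong convexity permits a faster rate [2]–[4]. For this loss, [3, Theorem 3] gives $O\big(\frac{R^2}{\lambda}\ln T+(R^4T\mathcal S_T^2/\lambda)^{1/3}\ln^{4/3}T\big)$. These algorithms use dense predictors.

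2) *The sparsity*: the analysis of SALC does not bound the number of non-zero weights. If all entries of the first instance equal $R/\sqrt d$, its first truncation removes at most a fraction $(\epsilon/\eta R)^2=O(\eta^2)$ of the weights.

We impose the constraint $\|w_t\|_0\le k$ in every round and determine what it costs. Write

$$\kappa=\frac{R^2}{\lambda},\qquad \mathcal B_T=\kappa\ln T+\Big(\frac{R^4\,T\,\mathcal S_T^2}{\lambda}\Big)^{1/3}.$$

Call a learner *committed* if it chooses $w_t$ before it sees the instance $x_t$. The protocol of [1] does not require this, but the algorithms of [1] are committed. Against $s$-sparse comparators, our contributions are the following.

1) A deterministic committed learner has regret $O(\mathcal B_T+\kappa sT/k)$, with memory independent of the dimension. The bound extends to comparators that are not sparse (Theorem 1).

2) In the protocol of [1], a deterministic learner has regret $O(\mathcal B_T)$ with $k=2s$. It has the same dependence on $T$ and $\mathcal S_T$ already with $k=s+1$ (Theorem 2).

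3) A randomized committed learner has expected regret $O(\mathcal B_T+\kappa sT/k^2)$ for $k\ge2s$, solving one convex program per round (Theorem 2). With unrestricted computation, $k=2s$ gives $\tilde O(\mathcal B_T)$ (Theorem 3).

4) The term $\kappa sT/k$ is necessary for deterministic committed learners, and $\mathcal B_T$ is necessary for all learners (Theorem 4).

All hidden constants are absolute.

Section II fixes the notation. Section III develops the gradient method used by our efficient learners, and Section IV builds the sparse classifiers. Section V proves the lower bounds. Section VI discusses earlier work and the origin of our tools, and Section VII concludes.

## II. Notation and problem definition

We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_0$ for the number of non-zero entries, and $a_+=\max\{a,0\}$. Soft thresholding is $\mathrm{sh}_\sigma(v)_i=\mathrm{sgn}(v_i)(|v_i|-\sigma)_+$. The letter $C$ denotes an absolute constant that may change between statements. The horizon $T\ge2$, the radius $R$ and $\lambda$ are known.

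In round $t$ the example is $(x_t,y_t)\in\mathbb R^d\times\{\pm1\}$ with $\|x_t\|\le R$. The learner chooses $w_t$ before seeing $y_t$ and pays $f_t(w_t)$, where

$$f_t(w)=\tfrac\lambda2\|w\|^2+\max\{0,1-y_tx_t^\top w\}.$$

The learner has *budget* $k$ if $\|w_t\|_0\le k$ always holds. For comparators $u_1,\dots,u_T$, let

$$\mathrm{Regret}^T=\sum_{t=1}^T\big(f_t(w_t)-f_t(u_t)\big),\qquad \mathcal S_T=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|.$$

For randomized learners, the examples and comparators are fixed in advance.

**Units.** Theorems are stated in the original units. In algorithms, lemmas and proofs, we measure instances in units of $R$, weights in units of $R/\lambda$ and losses in units of $\kappa$. Then $\|x_t\|\le1$ and

$$f_t(w)=\tfrac12\|w\|^2+h(y_tx_t^\top w),\qquad h(m)=(1/\kappa-m)_+.$$

The shift becomes $P=\lambda\mathcal S_T/R$, and $\mathcal B_T$ becomes $\ln T+T^{1/3}P^{2/3}$. Put $a_t(w)=\mathbb 1[y_tx_t^\top w<1/\kappa]\,y_tx_t$, so that $-a_t(w)$ is a subgradient of the hinge term at $w$.

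In upper bounds we may assume $\|u_t\|\le1$, and hence $P\le2T$. Indeed, if $\|u\|>1$, then

$$f_t(u)-f_t(u/\|u\|)\ge\tfrac12(\|u\|^2-1)-(\|u\|-1)\ge0,$$

and projection onto the unit ball increases neither $P$ nor the magnitude of any coordinate.

For $\mu\ge0$ let $\Omega_\mu(u)=\sum_i\min\{\mu^2,\mu|u_i|\}\le\mu^2\|u\|_0$. For $0<\varepsilon\le1/4$,

$$\mu\sum_i(|u_i|-|v_i|)_+\le\varepsilon\|u-v\|^2+\frac{\Omega_\mu(u)}{4\varepsilon}.\tag{1}$$

To see this, bound the $i$-th term by $\mu|u_i|$ if $|u_i|\le\mu$, and by $\varepsilon(u_i-v_i)^2+\mu^2/(4\varepsilon)$ otherwise.

## III. Gradient descent with resets

We first consider a quadratic game. The learner plays $v_t$, receives $z_t$, which may depend on $v_t$, and pays $\ell_t(v_t)$, where $\ell_t(v)=\frac12\|v-z_t\|^2$. Note that

$$\ell_t(v)-\ell_t(u)=(v-z_t)^\top(v-u)-\tfrac12\|v-u\|^2.\tag{2}$$

Algorithm 1 assumes $\|z_t\|\le1$. Its step-size $1/A_t$ decreases between resets and is multiplied by four at each reset.

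**Algorithm 1: Gradient descent with resets**

**Input:** shrinkage $\mu\ge0$, cap $M\ge1$. Set $v_1=c=0$ and $A_1=B=1$. Throughout, $D=120/\sqrt B$. In round $t$:

1. Play $v_t$ and receive $z_t$.
2. Set $v_{t+1}=\mathrm{sh}_{\mu/A_t}\big(v_t-(v_t-z_t)/A_t\big)$ and $A_t^+=\min\{A_t+\frac18,M\}$.
3. If $\|v_{t+1}-c\|\ge D$ (an *alarm*) or $A_t^+\ge16B$, then *reset*: set $c=v_{t+1}$ and $A_{t+1}=B=A_t^+/4$. Otherwise set $A_{t+1}=A_t^+$.

By induction, at the start of every round,

$$1\le B\le A_t\le\min\{M,16B\},\qquad\|v_t\|\le1,\qquad\|v_t-c\|\le D.$$

The bound $B\ge1$ survives an alarm because an alarm requires $D\le2$, that is, $B\ge3600$. The next lemma shows that the iterates are sparse on every input sequence.

**Lemma 1.** *For all $t$, we have $\mu^2\|v_{t+1}\|_0\le4(1+\log_2A_t)$ and $\|v_{t+1}-v_t\|\le6/\sqrt{A_t}$.*

*Proof.* For the first claim assume $\mu>0$. Put $p_n=A_n^{-1}\prod_{n<m\le t}(1-1/A_m)$, so that $\sum_{n\le t}p_n\le1$. For $i$ in the support of $v_{t+1}$, let $t_i\le t$ be the last round with $v_{t_i,i}=0$. From that round on, coordinate $i$ is shrunk by the full amount. Hence

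$$0<|v_{t+1,i}|\le\sum_{n=t_i}^tp_n(|z_{n,i}|-\mu).$$

The numbers $W_i=\sum_{n=t_i}^tp_n$ lie in $[1/A_t,1]$. Let $I$ be the set of indices with $W_i\in(2^{-j-1},2^{-j}]$. Summing over $i\in I$ and using $\sum_{i\in I}|z_{n,i}|\le\sqrt{|I|}$ gives $\mu|I|2^{-j-1}\le2^{-j}\sqrt{|I|}$. So $\mu^2|I|\le4$. At most $1+\log_2A_t$ values of $j$ occur, which proves the first claim.

Since $v_1=0$ and $A_{t-1}\le4A_t$, we get $\mu^2\|v_t\|_0\le4(3+\log_2A_t)\le12A_t$. Soft thresholding is non-expansive, so

$$\|v_{t+1}-v_t\|\le\frac{2+\mu\sqrt{\|v_t\|_0}}{A_t}\le\frac6{\sqrt{A_t}}.\qquad\square$$

**Lemma 2.** *For all $u_1,\dots,u_T$ in the unit ball, Algorithm 1 satisfies*

$$\sum_t\Big(\ell_t(v_t)-\ell_t(u_t)+\tfrac14\|v_t-u_t\|^2\Big)\le\tfrac12+72\ln M+\frac{5T}M+3400\sqrt M\,P+4\sum_t\Omega_\mu(u_t).$$

*Proof.* See Appendix A. □

To avoid tuning $M$, run $N=1+\lceil\log_4T\rceil$ copies with caps $1,4,\dots,4^{N-1}$ on the same $z_t$, and denote their iterates by $v_t^j$. Starting from $\pi_{1,j}=1/N$, play and update by

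$$v_t=\sum_j\pi_{t,j}v_t^j,\qquad e_{t,j}=(v_t-z_t)^\top(v_t-v_t^j),\qquad\pi_{t+1,j}=\pi_{t,j}\Big(1+\frac{e_{t,j}}{16}\Big).$$

If the inputs satisfy $\|z_t\|\le Z$ for some $Z\ge1$, divide them by $Z$ and multiply the outputs by $Z$. We call this learner $\mathcal E(\mu,Z)$.

**Lemma 3.** *The outputs of $\mathcal E(\mu,Z)$ have norm at most $Z$. For all $u_1,\dots,u_T$ in the unit ball,*

$$\sum_t\Big(\ell_t(v_t)-\ell_t(u_t)+\tfrac18\|v_t-u_t\|^2\Big)\le C\big(Z^2\ln T+Z^{4/3}T^{1/3}P^{2/3}\big)+4Z^2\sum_t\Omega_\mu(u_t).$$

*If $\mu>0$, the learner stores $O(\mu^{-2}\ln^2T)$ non-zero weights between rounds.*

*Proof.* Let $Z=1$. We have $\sum_j\pi_{t,j}e_{t,j}=0$ and $|e_{t,j}|\le2\|v_t-v_t^j\|\le4$, so $\pi_t$ remains a probability vector. From $\pi_{T+1,j}\le1$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$,

$$\sum_te_{t,j}\le16\ln N+\tfrac14\sum_t\|v_t-v_t^j\|^2.$$

By (2), this says that $\sum_t\big(\ell_t(v_t)-\ell_t(v_t^j)+\frac14\|v_t-v_t^j\|^2\big)\le16\ln N$.

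Add Lemma 2 for a copy whose cap is within a factor $4$ of $\min\{T,(2T/P)^{2/3}\}$. Then use $\frac14\|v_t-v_t^j\|^2+\frac14\|v_t^j-u_t\|^2\ge\frac18\|v_t-u_t\|^2$.

For general $Z$, apply this bound to $u_t/Z$, multiply by $Z^2$, and use $\Omega_\mu(u/Z)\le\Omega_\mu(u)$. Finally, each copy stores two of its own iterates, so Lemma 1 gives the memory bound. □

**Remarks** Without a budget, play $w_t=v_t$ with $\mathcal E(0,1)$ and $z_t=a_t(v_t)$. Then $f_t(v_t)-f_t(u)\le\ell_t(v_t)-\ell_t(u)$, so the regret is $O(\mathcal B_T)$ against all sequences. Applying the truncation of SALC to this output adds at most $R\epsilon T$. For a hard budget we will also need the spare quadratic term in Lemma 3.

## IV. Sparse linear classifiers

### A. A deterministic committed classifier

Algorithm 2 shrinks the output of $\mathcal E$ until at most $k$ weights remain. It then feeds back the direction of the discarded part, which pushes $\mathcal E$ toward vectors that lose little under shrinkage.

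**Algorithm 2: Budgeted linear classifier**

**Input:** budget $k\ge1$. Start $\mathcal E(\mu,2)$ with $\mu=1/\sqrt k$. In round $t$:

1. Get $v_t$ from $\mathcal E$. Let $\sigma_t$ be the $(k+1)$-th largest of the $|v_{t,i}|$, or $0$ if $k\ge d$.
2. Play $w_t=\mathrm{sh}_{\sigma_t}(v_t)$ and receive $(x_t,y_t)$.
3. Let $\xi_t=(v_t-w_t)/\|v_t-w_t\|$, or $\xi_t=0$ if $\sigma_t=0$. Send $z_t=a_t(v_t)-\xi_t$ to $\mathcal E$.

**Lemma 4.** *For every $u\in\mathbb R^d$,*

$$f_t(w_t)-f_t(u)\le\ell_t(v_t)-\ell_t(u)+\tfrac18\|v_t-u\|^2+4\Omega_\mu(u).$$

*Proof.* Drop the index $t$ and put $r=v-w$. Since $\|w\|\le\|v\|$ and the hinge term is $1$-Lipschitz, $f(w)\le f(v)+\|r\|$. Convexity of the hinge term then gives

$$f(w)-f(u)\le\ell(v)-\ell(u)+\|r\|-\xi^\top(v-u).$$

If $\sigma=0$, we are done.

Otherwise, all entries of $r$ have magnitude at most $\sigma$. At least $k$ of them have magnitude exactly $\sigma$, including all those on the support of $w$. Thus $\nu=\sigma/\|r\|\le\mu$, and $\sigma\le2\mu$ because $\|r\|\le\|v\|\le2$. Moreover $\xi^\top w=\nu\|w\|_1$ and $\|\xi\|_\infty=\nu$. Therefore

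$$\begin{aligned}\|r\|-\xi^\top(v-u)=\xi^\top(u-w)&\le\mu\sum_i(|u_i|-|w_i|)_+\\&\le\mu\sum_i(|u_i|-|v_i|)_++\mu\sum_i\min\{|u_i|,2\mu\}.\end{aligned}$$

The last term is at most $2\Omega_\mu(u)$. Apply (1) with $\varepsilon=1/8$ to the other one. □

Define the *effective sparsity* of $u$, in the original units, by

$$s_k(u)=\sum_i\min\{1,\lambda\sqrt k\,|u_i|/R\}\le\|u\|_0.$$

**Theorem 1.** *Algorithm 2 is deterministic and committed, has budget $k$, and stores $O(k\ln^2T)$ non-zero weights between rounds. For every sequence of examples and all $u_1,\dots,u_T\in\mathbb R^d$,*

$$\mathrm{Regret}^T\le C\,\mathcal B_T+\frac{20\kappa}k\sum_{t=1}^Ts_k(u_t).$$

*In particular, if every $u_t$ is $s$-sparse, then $\mathrm{Regret}^T\le C\,\mathcal B_T+20\kappa sT/k$.*

*Proof.* Clearly $\|w_t\|_0\le k$ and $\|z_t\|\le2$. Sum Lemma 4 over $t$ and apply Lemma 3 with $Z=2$. The coefficient of $\sum_t\Omega_\mu(u_t)$ is $16+4$. After the change of units, $\Omega_\mu$ equals $s_k/k$. □

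**Remarks** Since $s_k(u)\le\lambda\sqrt k\|u\|_1/R$, the cost of the budget is also at most $20R\|u_t\|_1/\sqrt k$ per round. Against $s$-sparse comparators, Theorem 4 shows that the linear term cannot be improved within this class of learners.

### B. Rounding a convex relaxation

Let $1\le s<k\le d$ and $\Pi=\{p\in[0,1]^d:\sum_ip_i=k\}$. With $0/0=0$, define

$$\Theta(w)=\min_{p\in\Pi}\frac12\sum_i\frac{w_i^2}{p_i}.$$

This finite convex function is half the squared $k$-support norm [5], [6]. Its conjugate is $\Theta^*(\zeta)=\max_{p\in\Pi}\frac12\sum_ip_i\zeta_i^2$.

Put $\beta=(k-s)/(12k)$ and $Z=3/\beta$, and run $\mathcal E(\mu,Z)$. Given its output $v=v_t$, compute

$$\bar w=\arg\min_w\ \Theta(w)+\mu\|w\|_1+\|v-w\|+\tfrac\beta2\|v-w\|^2.\tag{3}$$

With $r=v-\bar w$, optimality provides $\zeta\in\partial\Theta(\bar w)$, $\omega\in\mu\,\partial\|\bar w\|_1$ and a vector $\xi$ such that

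$$\zeta+\omega=\xi+\beta r,\qquad\|\xi\|\le1,\qquad\xi^\top r=\|r\|.$$

At the end of the round, send $z_t=\bar w+(a_t(\bar w)-\xi)/\beta$ to $\mathcal E$.

Let $p$ attain the minimum in $\Theta(\bar w)$. Then

$$\Theta(\bar w)+\Theta^*(\zeta)=\zeta^\top\bar w\le\frac12\sum_i\Big(\frac{\bar w_i^2}{p_i}+p_i\zeta_i^2\Big)\le\Theta(\bar w)+\Theta^*(\zeta),$$

so equality holds throughout. Hence $\bar w_i=p_i\zeta_i$, and $p$ also attains the maximum in $\Theta^*(\zeta)$. If $\tau$ is the $k$-th largest of the $|\zeta_i|$, it follows that

$$p_i>0\Rightarrow|\zeta_i|\ge\tau,\qquad p_i<1\Rightarrow|\zeta_i|\le\tau,\qquad\Theta(\bar w)=\Theta^*(\zeta)=\tfrac12\sum_ip_i\zeta_i^2.\tag{4}$$

**Lemma 5.** *If $\|v\|\le Z$, then $\|z_t\|\le Z$. For every $s$-sparse $u$,*

$$\Theta(\bar w)+h(y_tx_t^\top\bar w)-f_t(u)\le\beta\big(\ell_t(v)-\ell_t(u)\big)+\frac{s\mu^2}{4\beta}-\mu(k-s)\tau.$$

*Proof.* We have

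$$\|\bar w\|^2\le\zeta^\top\bar w\le(\xi+\beta r)^\top\bar w\le(1+\beta Z)\|\bar w\|.$$

So $\|\bar w\|\le4$ and $\|z_t\|\le4+2/\beta\le Z$.

Let $S$ be a set of $s$ indices containing the support of $u$. Define $Q$ by

$$\Theta(\bar w)-\tfrac12\|u\|^2=\zeta^\top(\bar w-u)-Q.$$

By (4),

$$2Q=\sum_{i\in S}(u_i-\zeta_i)^2+\Delta,\qquad\Delta=\sum_{i\notin S}p_i\zeta_i^2-\sum_{i\in S}(1-p_i)\zeta_i^2\ge(k-s)\tau^2.$$

Also $|\bar w_i-\zeta_i|\le\tau$ for every $i$, and $\sum_{i\notin S}\bar w_i^2\le\Delta+s\tau^2$. Hence

$$\|\bar w-u\|^2\le2\sum_{i\in S}(u_i-\zeta_i)^2+\Delta+3s\tau^2\le\frac{6k}{k-s}\,Q.$$

That is, $Q\ge2\beta\|\bar w-u\|^2$.

Next, (4) gives $\sum_{i\notin S}|\bar w_i|\ge(k-s)\tau$. Therefore

$$\begin{aligned}\omega^\top(u-\bar w)&\le\mu\sqrt s\,\|\bar w-u\|-\mu(k-s)\tau\\&\le\beta\|\bar w-u\|^2+\frac{s\mu^2}{4\beta}-\mu(k-s)\tau.\end{aligned}$$

Put $g=\zeta+\omega-a_t(\bar w)=\beta(v-z_t)$. By convexity of $h$ and the two estimates above, the left side of the lemma is at most

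$$g^\top(\bar w-u)-\beta\|\bar w-u\|^2+\frac{s\mu^2}{4\beta}-\mu(k-s)\tau.$$

Finally, $g^\top r=\beta\|r\|^2+\|r\|-a_t(\bar w)^\top r\ge\beta\|r\|^2$, and $\|r\|^2+\|\bar w-u\|^2\ge\frac12\|v-u\|^2$. So the first two terms total at most $g^\top(v-u)-\frac\beta2\|v-u\|^2$, which is $\beta(\ell_t(v)-\ell_t(u))$ by (2). □

It remains to round $\bar w$. Let $F=\{i:0<p_i<1\}$ and $n=\sum_{i\in F}p_i$, which is an integer. The played vector $w_t$ agrees with $\bar w$ outside $F$. On $F$ it has at most $n$ non-zero entries, each of magnitude at most $\tau$. By (4), any such vector satisfies

$$\|w_t\|_0\le k,\qquad\tfrac12\|w_t\|^2\le\Theta(\bar w).\tag{5}$$

*Rounding with the instance.* Take the $n$ indices in $F$ with the largest $|x_{t,i}|$ and give them the weights $\theta\tau\,\mathrm{sgn}(x_{t,i})$. The quantity $|\sum_{i\in F}p_i\zeta_ix_{t,i}|$ is at most $\tau$ times the sum of these $n$ magnitudes. So we can choose $\theta\in[-1,1]$ with $x_t^\top w_t=x_t^\top\bar w$.

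*Random rounding.* We use pivotal sampling [7], starting from $\chi=(p_i)_{i\in F}$. While two entries $\chi_i,\chi_j$ are fractional, transfer mass between them until one reaches $0$ or $1$. Choose the direction at random so that the expected transfer is zero. The process ends with $n$ ones and all other entries zero, and $\mathbb E\chi_i=p_i$. Its increments are orthogonal and $(b_i-b_j)^2\le2b_i^2+2b_j^2$, so every vector $b$ satisfies

$$\mathrm{Var}(b^\top\chi)\le2\sum_ib_i^2\,\mathrm{Var}(\chi_i)\le\|b\|^2/2.$$

Set $w_{t,i}=\chi_i\zeta_i$ on $F$. Taking $b_i=\zeta_ix_{t,i}$ gives $\mathbb E|x_t^\top(w_t-\bar w)|\le\tau$.

**Theorem 2.** *Let $1\le s<k\le d$, and let every $u_t$ be $s$-sparse. Both learners below have budget $k$.*

1) *With $\mu=0$ and rounding with the instance, the learner is deterministic and*

$$\mathrm{Regret}^T\le C\left(\frac{k}{k-s}\,\kappa\ln T+\Big(\frac k{k-s}\cdot\frac{R^4\,T\,\mathcal S_T^2}\lambda\Big)^{1/3}\right).$$

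2) *With $k\ge2s$, $\mu=1/(k-s)$ and random rounding, the learner is committed and*

$$\mathbb E\,\mathrm{Regret}^T\le C\big(\mathcal B_T+\kappa sT/k^2\big).$$

*Proof.* In case 1, (5) and the equality of the margins give $f_t(w_t)\le\Theta(\bar w)+h(y_tx_t^\top\bar w)$. Sum Lemma 5 over $t$ and apply Lemma 3, noting that $\beta Z^2=9/\beta$ and $\beta Z^{4/3}=3^{4/3}\beta^{-1/3}$.

In case 2, the state of $\mathcal E$ does not depend on the random choices. We have $\mathbb Ef_t(w_t)\le\Theta(\bar w)+h(y_tx_t^\top\bar w)+\tau$, and the last term of Lemma 5 cancels $\tau$. Conclude by Lemma 3, using $\beta\ge1/24$ and $\Omega_\mu(u_t)\le s\mu^2\le4s/k^2$. □

**Remarks** Case 1 is a guarantee in exactly the protocol of [1]. Its support depends on the instance, however, so it does not reduce the number of features that must be read. The committed learners do.

### C. Randomization removes the linear term

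**Theorem 3.** *For all $s,d\ge1$ there is a randomized committed learner with budget $2s$ such that, whenever every $u_t$ is $s$-sparse,*

$$\mathbb E\,\mathrm{Regret}^T\le C\left(\kappa\ln^4T+\Big(\frac{R^4\,T\,\mathcal S_T^2}\lambda\Big)^{1/3}\ln^2T\right).$$

*The learner does not need to know $\mathcal S_T$.*

*Proof.* See Appendix B. □

**Remarks** The bound involves neither $s$ nor $d$. The learner is defined by backward induction, and we do not claim that it can be computed efficiently.

## V. Lower bounds

**Theorem 4.**

1) *Let $1\le s\le k$ and $d\ge2k$. For every deterministic committed learner with budget $k$, there are examples and a constant $s$-sparse comparator with*

$$\mathrm{Regret}^T\ge\frac T8\min\Big\{1,\frac{\kappa s}k\Big\}.$$

2) *Let $\alpha_0=\min\{1/2,1/\kappa\}$ and $T\ge\alpha_0^{-4}$. Fix $\mathcal S_T$ with $0\le\lambda\mathcal S_T/R\le\alpha_0^3T$. For every learner, even one that is dense, randomized and not committed, there are examples and $1$-sparse comparators of shift at most $\mathcal S_T$ with $\mathbb E\,\mathrm{Regret}^T\ge\mathcal B_T/C$.*

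*Proof.* 1) In round $t$, choose a set $J_t\subset\{1,\dots,2k\}$ of $k$ indices outside the support of $w_t$. Present $x_t=\mathbf 1_{J_t}/\sqrt k$ and $y_t=1$. The learner pays at least $1/\kappa$.

Let $S$ consist of the $s$ most frequently chosen indices, so that $\sum_t|J_t\cap S|\ge sT/2$. Put $u=\alpha\mathbf 1_S$ with $\alpha=\min\{1/(2\sqrt k),\sqrt k/(\kappa s)\}$. All margins of $u$ are at most $1/\kappa$, where $h$ is affine. The regret is therefore at least

$$T\Big(\frac{\alpha s}{2\sqrt k}-\frac{\alpha^2s}2\Big)\ge\frac{T\alpha s}{4\sqrt k}=T\min\Big\{\frac s{8k},\frac1{4\kappa}\Big\}.$$

Multiply by $\kappa$ to return to the original units.

2) Let every $x_t$ be the first basis vector, and split the rounds into blocks. For each block, independently draw $\theta$ from the density $\alpha^{-1}\cos^2(\pi\theta/2\alpha)$ on $[-\alpha,\alpha]$, where $\alpha\le\alpha_0$. Within the block, draw independent labels with mean $\theta$, and take $u_t=\theta x_t$.

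We have $h(m)\ge1/\kappa-m$, with equality at the comparator's margin. So the expected regret in round $t$ is at least $\frac12\mathbb E(w_{t,1}-\theta)^2$.

The van Trees inequality [8] bounds the Bayes squared error of any estimator from below by $1/(nI+I_0)$. Here $n$ is the number of independent observations, $I$ bounds the Fisher information of one observation, and $I_0$ is the Fisher information of a smooth prior that vanishes at its endpoints. In our case $I=4/3$ and $I_0=\pi^2/\alpha^2$. A round preceded by $n$ rounds of its block thus has expected regret at least

$$\frac1{2(4n/3+\pi^2/\alpha^2)}.$$

A single block with $\alpha=\alpha_0$ gives total regret at least $\frac38\ln\big(1+\frac{4\alpha_0^2T}{3\pi^2}\big)$. This is at least $(\ln T)/C$, because $\alpha_0^2T\ge\sqrt T$.

If $P>0$, take instead $\alpha=(P/2T)^{1/3}$ and blocks of length $\lceil\alpha^{-2}\rceil$. The shift is at most $2\alpha\cdot T\alpha^2=P$, and the regret is at least $T\alpha^2/23\ge T^{1/3}P^{2/3}/C$.

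Use the better of the two constructions, and fix a realization that attains at least the average. □

**Remarks** Suppose that the conditions of both parts hold and that $\kappa s\le k$. Then Theorems 1 and 4 show that the minimax regret of deterministic committed learners with budget $k$, against $s$-sparse sequences, is

$$\Theta\left(\frac{R^2}\lambda\ln T+\Big(\frac{R^4\,T\,\mathcal S_T^2}\lambda\Big)^{1/3}+\frac{R^2}\lambda\cdot\frac{sT}k\right).$$

If $\kappa s>k$, it is $\Theta(T)$, which the zero predictor attains. Part 2 also shows that case 1 of Theorem 2 is optimal for $k\ge2s$, and that Theorem 3 is optimal up to logarithmic factors.

## VI. Related Work

**Shifting regret** Baby and Wang [2] obtained the exponents $T^{1/3}\mathcal S_T^{2/3}$ for strongly convex losses, with factors depending on the dimension. Dimension-free bounds with logarithmic factors are due to Wang *et al.* [3] and to Wang, Zhao and Zhou [4]. These exponents and their optimality are thus known. Part 2 of Theorem 4 is the standard block argument, checked for the hinge loss. None of these works limits the support of the predictors.

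**Sparse linear prediction** Soft-thresholded gradient steps come from truncated gradient [9] and FOBOS [10], whose guarantees concern an $\ell_1$ penalty. Shalev-Shwartz, Srebro and Zhang [11] studied the batch tradeoff between accuracy and sparsity. Rounding convex relaxations of sparse ridge-regularized problems is also a batch technique [12], [13]. Online hard thresholding has statistical guarantees under sparse strong convexity and smoothness [14]. Foster, Kale and Karloff [15] consider regression in which the learner observes only a few features, a restriction that we do not impose.

**Sources of the techniques** Subtracting a common amount to keep $k$ entries is the idea of the Misra–Gries summary [16]. Feeding back the discarded direction adapts the constraint reduction of Cutkosky and Orabona [17]. Adjusting a step-size to the movement of the iterates goes back to Kesten [18]. The quadratic surrogate is standard and is used in [2]. Lemma 3 combines a grid of learners [19] with the Prod update [20], whose second-order term is absorbed by strong convexity as in [21]. Appendix B combines the use of midpoints of a non-convex class [22], [23] with sequential symmetrization and offset chaining [24]. Its covers record the rounds in which an online learner is corrected, as in [25].

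## VII. Conclusion

The optimal tracking rate for the regularized hinge loss is compatible with a hard limit on the number of non-zero weights. For deterministic committed learners, the limit costs $\Theta(\min\{1,\kappa s/k\})$ per round, and this cost is achieved with memory independent of the dimension. Access to the instance or randomization removes the linear term. We do not know whether an efficient committed learner can improve on the cost $\kappa s/k^2$ per round, or whether the extra logarithms in Theorem 3 are needed. The constants have not been optimized, and we make no empirical claims.

## Appendix A: Proof of Lemma 2

Let $q_t$ be the $t$-th summand in the lemma.

*Step 1: one round.* Write $g=v_t-z_t$, $\delta=\|v_{t+1}-v_t\|$ and $b_t=\|v_{t+1}-u_t\|$. The update is $v_{t+1}=v_t-(g+\omega)/A_t$ for some $\omega\in\mu\,\partial\|v_{t+1}\|_1$. Since $\|g\|\le2$,

$$\begin{aligned}g^\top(v_t-u_t)&=g^\top(v_t-v_{t+1})+(g+\omega)^\top(v_{t+1}-u_t)+\omega^\top(u_t-v_{t+1})\\&\le2\delta+\frac{A_t}2\big(\|v_t-u_t\|^2-b_t^2-\delta^2\big)+\frac{b_t^2}{16}+4\Omega_\mu(u_t),\end{aligned}$$

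where we used (1) with $\varepsilon=1/16$.

By (2), $q_t=g^\top(v_t-u_t)-\frac14\|v_t-u_t\|^2$. We have $\frac14\|v_t-u_t\|^2\ge\frac18b_t^2-\frac14\delta^2$. Since $A_t\ge1$, we also have $2\delta-\frac{A_t}2\delta^2+\frac14\delta^2\le4/A_t$. With $A_t^+\le A_t+\frac18$, these give

$$q_t\le\frac{A_t}2\|v_t-u_t\|^2-\frac{A_t^+}2b_t^2+\frac4{A_t}+4\Omega_\mu(u_t).\tag{6}$$

*Step 2: the potential.* Using the values of $c$ and $D$ at the start of round $t$, define

$$\Phi_t(u)=\frac{A_t}2\Big(\|v_t-u\|^2-(\|c-u\|-6D)_+^2\Big).$$

Define $\Phi_t^+$ in the same way with $A_t^+$ and $v_{t+1}$, keeping these values of $c$ and $D$. Since $A_t^+\ge A_t$, the first two terms of (6) total at most $\Phi_t(u_t)-\Phi_t^+(u_t)$.

Because $\|v_t-c\|\le D$, we have $\Phi_t\ge0$. Moreover,

$$\nabla\Phi_t(u)=A_t\big(c-v_t+(u-c)\min\{1,6D/\|u-c\|\}\big)$$

has norm at most $7A_tD\le3360\sqrt M$, since $A_t\le\min\{M,16B\}$.

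Put $\Gamma_t=\Phi_t^+(u_t)-\Phi_{t+1}(u_t)$, which is zero unless round $t$ ends with a reset. Summing (6) and using $\Phi_1(u_1)\le\frac12$ gives

$$\sum_tq_t\le\tfrac12+3360\sqrt M\,P-\sum_t\Gamma_t+\sum_t\frac4{A_t}+4\sum_t\Omega_\mu(u_t).\tag{7}$$

*Step 3: a reset lowers the potential.* For $x\ge0$ let $H_\theta(x)=\frac12\big(x^2-(x-\theta)_+^2\big)$, whose derivative is $\min\{x,\theta\}$. Suppose round $t$ ends with a reset, and put $x=\sqrt{A_t^+}\,b_t$.

Lemma 1 gives $\|v_{t+1}-c\|\le2D$, so $\|c-u_t\|-6D\le b_t-4D$. Since $4D\sqrt{A_t^+}\ge480$, we get $\Phi_t^+(u_t)\ge H_{480}(x)$.

After the reset, $\Phi_{t+1}(u_t)=H_{720}(x/2)$. Its derivative in $x$ is $\min\{x/4,360\}\le\frac34\min\{x,480\}$. Hence $\Gamma_t\ge\frac14H_{480}(x)\ge0$. In particular, $\Gamma_t\ge200$ whenever $x\ge40$.

*Step 4: counting alarms.* No alarm occurs while $B=1$. So an alarm in round $t$ has a most recent earlier reset, in some round $t'$, and $c=v_{t'+1}$. The alarm condition gives

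$$120\le\sqrt B\,\big(b_t+b_{t'}+\|u_t-u_{t'}\|\big).$$

One of the three terms on the right is at least $40$, and $B\le\min\{A_t^+,A_{t'}^+,M\}$. By Step 3,

$$200\le\Gamma_t+\Gamma_{t'}+5\sqrt M\,\|u_t-u_{t'}\|.$$

Let $n_1$ be the number of alarms. Each $\Gamma_t$ is used at most twice, and the intervals $(t',t]$ are disjoint. Therefore

$$100\,n_1\le\sum_t\Gamma_t+2.5\sqrt M\,P.\tag{8}$$

*Step 5: summing the step-sizes.* Let $n_2$ be the number of resets without an alarm, and let $\Lambda=\sum_t\ln(A_t^+/A_t)$. Telescoping gives $\Lambda\le\ln M+(n_1+n_2)\ln4$.

Each of the $n_2$ resets follows growth by a factor of at least $16$ since the previous reset or the start. So $\Lambda\ge n_2\ln16$, and hence $\Lambda\le2\ln M+2n_1\ln4$.

If $A_t>M-\frac18$, then $4/A_t\le5/M$. Otherwise $\ln(A_t^+/A_t)\ge1/(8A_t+1)\ge1/(9A_t)$. Thus

$$\sum_t\frac4{A_t}\le\frac{5T}M+36\Lambda\le\frac{5T}M+72\ln M+100\,n_1.$$

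Combining this with (7) and (8) proves the lemma. □

## Appendix B: Proof of Theorem 3

Let $L=\lceil\log_2T\rceil$. For a sequence $u=(u_1,\dots,u_T)$ with shift $P$, put

$$G(u)=C_0\big(L^4+L^2T^{1/3}P^{2/3}\big),$$

where $C_0$ is a sufficiently large absolute constant.

**Lemma 6.** *Let $(\mathcal F_t)$ be a filtration. Let $x_t,c_t$ be $\mathcal F_{t-1}$-measurable vectors in the unit ball. Let $\epsilon_t$ be an $\mathcal F_t$-measurable sign that is uniform given $\mathcal F_{t-1}$. With probability at least $1-1/T$, all sequences $u$ in the unit ball satisfy*

$$\sum_t\epsilon_t\big(h(x_t^\top u_t)-h(x_t^\top c_t)\big)\le\frac1{16}\sum_t\|u_t-c_t\|^2+\frac{G(u)}2.$$

*Proof.* Fix an outcome and a sequence $u$. Put $e_t=\|u_t-c_t\|\le2$ and $r^*=\max\{T^{-1/2},L(P/T)^{1/3}\}$. If $r^*\ge2$, the claim is trivial, since the left side is at most $2T$.

Otherwise let $r_j=2\cdot5^{-j}$, and let $J$ be the first index with $r_J\le r^*$. Then $r_J>r^*/5$ and $J=O(L)$.

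*Sorting the rounds by scale.* For each $j\le J$, greedily split the rounds into at most $n_j=1+P/r_j$ intervals, within each of which $u$ has shift at most $r_j$. In each interval let $t_0$ be the first round with $e_{t_0}\le r_j$, if there is one. Let $K_j$ collect, over all intervals, the rounds $t\ge t_0$ of the interval with $\|c_t-c_{t_0}\|\le3r_j$. The triangle inequality gives

$$\{t:e_t\le r_j\}\subseteq K_j\subseteq\{t:e_t\le5r_j\}.$$

Thus $K_0$ contains all rounds, and $K_{j+1}\subseteq K_j$. The sets $I_j=K_j\setminus K_{j+1}$ for $j<J$, together with $I_J=K_J$, partition the rounds. For $j<J$ we have $e_t>r_j/5$ on $I_j$.

*Approximating the margins.* Fix $j$ and $1\le i\le L$, and let $\alpha=r_j2^{-i}$. In each interval at scale $j$, start with $v=c_{t_0}$. In each round $t\ge t_0$ of the interval, repeat the correction

$$v\leftarrow v+\alpha\,\mathrm{sgn}\big(x_t^\top(u_t-v)\big)\,x_t$$

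as long as $|x_t^\top(u_t-v)|>\alpha$. Then record $m_t^{j,i}=x_t^\top v$.

Each correction lowers $\|v-u_t\|^2$ by at least $\alpha^2$. The distance $\|v-u_t\|$ starts at no more than $r_j$ and never exceeds $2r_j$. So the movement of $u$ raises its square by at most $4r_j^2$ in total. Each interval therefore has at most $5\cdot4^i$ corrections.

Put $m_t^{j,0}=x_t^\top c_t$ and

$$b_t^{j,i}=\mathbb 1[t\in I_j]\,\big(h(m_t^{j,i})-h(m_t^{j,i-1})\big).$$

Then $|b_t^{j,i}|\le11r_j2^{-i}$. Since $r_j2^{-L}\le2/T$, the left side of the lemma is at most $2+\sum_{j,i}\sum_t\epsilon_tb_t^{j,i}$.

*A union bound.* Given the vectors $x_t$ and $c_t$, the sequence $b^{j,i}$ is determined by:

- $j$, $i$, and whether $j=J$;
- the intervals and the rounds $t_0$ at scale $j$ and, if $j<J$, at scale $j+1$;
- the rounds and signs of the corrections at levels $i$ and $i-1$.

These data form a word of length $O(4^in_j)$ over an alphabet of $O(T)$ letters.

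Every fixed word defines a process $b$ in which $b_t$ is $\mathcal F_{t-1}$-measurable; malformed words define $b=0$. For the level $i$ named by the word, put $\theta_i=4^i/(24200L)$. Since $\cosh x\le e^{x^2/2}$,

$$\mathbb E\exp\Big(\theta_i\sum_t\epsilon_tb_t-\frac{\theta_i^2}2\sum_tb_t^2\Big)\le1.$$

There are at most $(CT)^n$ words of length $n$. Apply Markov's inequality to each with failure probability $(2CT)^{-n}/T$. With probability at least $1-1/T$, every word of every length $n$ then satisfies

$$\sum_t\epsilon_tb_t\le\frac{\theta_i}2\sum_tb_t^2+\frac{O(nL)}{\theta_i}.$$

This event does not depend on $u$. On it,

$$\sum_t\epsilon_tb_t^{j,i}\le\frac{r_j^2|I_j|}{400L}+O(n_jL^2).$$

Summing over $i$ and $j$ bounds the left side of the lemma by

$$\frac1{16}\sum_te_t^2+O\Big(Tr_J^2+L^3\big(J+1+P/r_J\big)\Big).$$

By the choice of $J$, the last term is $O(L^4+L^2T^{1/3}P^{2/3})$. □

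*Proof of Theorem 3.* Let $\mathcal U$ and $\mathcal W$ be the compact sets of $s$-sparse and $2s$-sparse vectors in the unit ball. Identify an example with the vector $a=yx$ in the unit ball, and write $f(w;a)=\frac12\|w\|^2+h(a^\top w)$. Define

$$V_T(a_1,\dots,a_T)=-\min_{u\in\mathcal U^T}\Big(\sum_tf(u_t;a_t)+G(u)\Big),$$

$$V_{t-1}(a_{<t})=\min_\pi\sup_a\big(\mathbb E_{w\sim\pi}f(w;a)+V_t(a_{<t},a)\big),$$

where $\pi$ ranges over the probability measures on $\mathcal W$. The learner draws $w_t$ from a minimizing $\pi$. By telescoping, its expected regret against any $u\in\mathcal U^T$ is at most $G(u)+V_0$. It suffices to show that $V_0\le9$.

*Exchanging the players.* By Fan's minimax theorem [26], $\min\sup=\sup\min$ for a function on a product of convex sets that is affine in each argument, provided the first set is compact Hausdorff and the function is continuous in its first argument. Apply this to $\pi$, in the weak topology, and to finitely supported distributions $q$ of $a$.

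At each history, choose $q_t$ within $1/T$ of the supremum. This defines a process $a_t\sim q_t$ with finitely many outcomes. With $F_t(w)=\mathbb E_{a\sim q_t}f(w;a)$, we obtain

$$V_0\le1+\mathbb E\max_{u\in\mathcal U^T}\Big(\sum_t\big(\min_{\mathcal W}F_t-f(u_t;a_t)\big)-G(u)\Big).$$

*Midpoints.* Let $c_t$ minimize $F_t$ over $\mathcal U$. For $u_t\in\mathcal U$, the midpoint $(u_t+c_t)/2$ lies in $\mathcal W$. Since $F_t$ is $1$-strongly convex,

$$\min_{\mathcal W}F_t\le\frac{F_t(u_t)+F_t(c_t)}2-\frac18\|u_t-c_t\|^2\le F_t(u_t)-\frac18\|u_t-c_t\|^2.$$

Put $\Delta_t(u_t;a)=h(a^\top u_t)-h(a^\top c_t)$. The terms $F_t(c_t)-f(c_t;a_t)$ have mean zero and do not involve $u$. Removing them gives

$$V_0\le1+\mathbb E\max_u\Big(\sum_t\Big(\mathbb E_{a\sim q_t}\Delta_t(u_t;a)-\Delta_t(u_t;a_t)-\tfrac18\|u_t-c_t\|^2\Big)-G(u)\Big).$$

*Symmetrization.* Generate $a_t$ by drawing $a_t^+$ and $a_t^-$ independently from $q_t$, and then selecting one of them with a uniform sign $\epsilon_t$. Given the whole selected sequence, the unselected vector of round $t$ still has law $q_t$. Jensen's inequality yields

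$$V_0\le1+\mathbb E\max_u\Big(\sum_t\Big(\epsilon_t\Delta_t(u_t;a_t^-)-\epsilon_t\Delta_t(u_t;a_t^+)-\tfrac18\|u_t-c_t\|^2\Big)-G(u)\Big).$$

Let $\mathcal F_{t-1}$ contain everything drawn before $\epsilon_t$. Apply Lemma 6 to $(a_t^-,\epsilon_t)$ and to $(a_t^+,-\epsilon_t)$. The maximum is then non-positive with probability at least $1-2/T$, and it never exceeds $4T$. Hence $V_0\le9$. □
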